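# A Branch-and-Bound Algorithm for (ε, δ)-Efficient Sets of Randomly Perturbed Multiobjective Problems with Logarithmic Cost in ε

Claude

*Autonomous unpublished manuscript*

**Abstract.** Niebling and Eichfelder proved that an $(\varepsilon,\delta)$-efficient set of a smooth nonconvex multiobjective problem can be computed in finitely many steps. We present an algorithm which gives the same guarantee from a bound on the Hessians, and we estimate its number of function and gradient evaluations. Let the numbers $n$ of variables and $m$ of objectives be fixed, let the feasible set be a box, and add the same function $a^Tx+t\|x\|^2$ to all objectives, with $(a,t)$ uniformly distributed in a fixed cube. With any fixed probability below one, the perturbed problem is solved with $O(\delta^{-1}\log(1/\delta)\log(1/\varepsilon))$ evaluations if $m=2$, and with $O(\delta^{-m(m-1)/2}\log(1/\varepsilon))$ evaluations if $m\ge3$. For $n=m$ and small $\varepsilon$, the first bound is optimal up to the factor $\log(1/\delta)$, and the exponent in the second cannot be lowered below $(m-1)^2/2$. Under convex constraints and for fixed $\delta$, we obtain $O(\log(1/\varepsilon))$ evaluations for almost every perturbation.

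**Key words.** multiobjective optimization, global optimization, branch-and-bound algorithm, smoothed analysis, evaluation complexity

**AMS subject classifications.** 90C26, 90C29, 90C60

## 1. Introduction

A multiobjective optimization problem usually has infinitely many efficient points. If the objectives are nonconvex, local methods may miss some of them and cannot confirm that a point is globally efficient. Deterministic global methods address both difficulties by branch-and-bound.

An interval method for two objectives is due to Fernández and Tóth [10]. Niebling and Eichfelder [17] treated any number of objectives by combining convex underestimators with local upper bounds. Their main result [17, Theorem 4.12] states that their finite algorithm returns an $(\varepsilon,\delta)$-efficient set, that is, a set of $\varepsilon$-efficient points which comes within distance $\delta$ of every efficient point. The theorem does not bound the effort. Later work introduced enclosures of the nondominated set with prescribed width [7, 8] and other ordering cones [22]. See [21] for a recent comparison of the resulting guarantees.

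Both the algorithm of [17] and the enclosure methods approximate the whole nondominated set with accuracy $\varepsilon$. If the only global information is a Hessian bound, this takes at least of the order of $\varepsilon^{-(m-1)/2}$ evaluations on very simple problems (Theorem 4.9). On the first test instance of [17], the algorithm of that paper examines at least of the order of $1/\varepsilon$ boxes (section 6).

Much better rates are known in two special situations. For one objective with nondegenerate minimizers, second-order bounds avoid the cluster effect and lead to $O(\log(1/\varepsilon))$ boxes [5, 6]. For strongly convex objectives, path-following solves a grid of weighted sum problems at a cost which is at most logarithmic in $1/\varepsilon$ [3]. Certified continuation is also available for nonconvex biobjective problems [14], but it follows a component from a given starting point. We know of no method with logarithmic cost which certifies a covering of the efficient set of a nonconvex problem.

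No such bound can hold for all problems, because a single objective may already require of the order of $\varepsilon^{-n/2}$ evaluations [16]. We therefore use smoothed analysis [19], which has been applied to discrete multiobjective problems in, for example, [4].

Our algorithm returns an $(\varepsilon,\delta)$-efficient set for every twice continuously differentiable problem with a known Hessian bound, after $O(\varepsilon^{-n/2})$ evaluations. Now fix $n$ and $m$, assume box constraints, and add the same function $a^Tx+t\|x\|^2$ to all objectives, with $(a,t)$ uniform in a fixed cube. Put $\ell:=\log(2+\delta^2/\varepsilon)$. Our main result, Theorem 4.7, shows that with any fixed probability below one the perturbed problem is solved with

$$O\big(\delta^{-1}\log(1/\delta)\,\ell\big)\quad(m=2),\qquad O\big(\delta^{-m(m-1)/2}\,\ell\big)\quad(m\ge3)$$

evaluations. No convexity or nondegeneracy is assumed. For $n=m$ and small $\varepsilon$ we prove lower bounds of orders $\delta^{-(m-1)}\ell$ and $\delta^{-(m-1)^2/2}$ in the same model. Thus the exponent of $1/\delta$ is optimal for $m=2$ and is within a factor $m/(m-1)$ of optimal in general.

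Below the scale $\delta$, the algorithm refines only where distant points compete for the same scalarization. Afterwards it solves a few selected scalarizations to accuracy $\varepsilon$. Their selection depends on the perturbation, and we control this dependence by a second moment estimate.

Section 2 contains the basic notions and this estimate. The algorithm is developed in section 3 and analyzed in section 4. Section 5 deals with convex constraints and section 6 with an unperturbed test instance. Section 7 concludes the paper.

## 2. Basics of multiobjective and global optimization

We consider the problem

$$\min_{x\in M} f(x)=(f_1(x),\dots,f_m(x))^T \tag{P}$$

with $m\ge2$ and $f\in C^2(\mathbb R^n,\mathbb R^m)$. Until section 5, $M$ is a box $X^0$. After rescaling the variables, $X^0$ is a cube with midpoint $0$ and diameter $1$, and all distances refer to these variables. We write $\|\cdot\|$ for the Euclidean and the spectral norm, $\mathbb B$ for the closed unit ball, $e$ for the all-ones vector, and $d_i(x)$ for the distance from $x_i$ to the nearer of its two bounds.

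A number $L>0$ with $\|\nabla^2f_j\|\le L$ on $X^0$ for all $j$ is assumed to be known. An *evaluation* returns $f(x)$ and $Df(x)$ at one point. We count only evaluations, and we assume that linear and convex subproblems are solved exactly. Throughout, $\varepsilon,\delta\in(0,\frac12]$.

A point $x\in M$ is *efficient* if no $y\in M$ satisfies $f(y)\le f(x)$ and $f(y)\ne f(x)$. The efficient points form the set $X_E$, and $f(X_E)$ is the *nondominated set*. By compactness, every $x\in M$ admits some $y\in X_E$ with $f(y)\le f(x)$.

**Definition 2.1** (see [17]). A point $x\in M$ is *$\varepsilon$-efficient* if no $y\in M$ satisfies $f(y)\le f(x)-\varepsilon e$ and $f(y)\neq f(x)-\varepsilon e$. A set $\mathcal A$ of $\varepsilon$-efficient points is an *$(\varepsilon,\delta)$-efficient set* if $X_E\subseteq\mathcal A+\delta\mathbb B$.

We use the scalarization of Pascoletti and Serafini [18] and a standard merit function, see, e.g., [20]. For a reference point $z\in\mathbb R^{m-1}$ put $z_m:=0$ and

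$$\varphi_z(x):=\max_j\,(f_j(x)-z_j),\qquad g_z(x):=\varphi_z(x)-\min_M\varphi_z,\qquad u(x):=\max_{y\in M}\min_j\,(f_j(x)-f_j(y)).$$

Let $\zeta(x):=(f_j(x)-f_m(x))_{j<m}$. The definitions give

$$g_{\zeta(x)}(y)=\max_j\,(f_j(y)-f_j(x))+u(x),\qquad 0\le u\le g_z,\qquad |g_z-g_{z'}|\le2\|z-z'\|_\infty. \tag{1}$$

Points with $u(x)=0$ are *weakly efficient*. They include all efficient points and all minimizers of each $\varphi_z$. Conversely, a weakly efficient $x$ minimizes $\varphi_{\zeta(x)}$. If $u(x)<\varepsilon$, then $x$ is $\varepsilon$-efficient.

Halving all edges of $X^0$ a total of $k$ times gives the $2^{nk}$ *boxes of level $k$*, which have diameter $h_k:=2^{-k}$. The next lemma bounds the second moment of the number of boxes that contain almost minimal points. Its proof uses Minty's substitution [15] and a polarity argument familiar from the Monge–Ampère equation [12]. We need John's theorem [13]: every convex body $D\subseteq\mathbb R^n$ contains an ellipsoid of volume at least $n^{-n}\operatorname{vol}D$.

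**Lemma 2.2.** *Let $Y\subseteq X^0$ be nonempty and compact, $\psi:Y\to\mathbb R$ continuous, $\beta>0$, and $h=h_k$. Let $Y(a)$ be the set of $x\in Y$ at which $\psi(x)+a^Tx$ is within $\beta h^2$ of its minimum over $Y$, and let $N(a)$ be the number of boxes of level $k$ which meet $Y(a)$. Then, for every compact $A\subseteq\mathbb R^n$,*

$$\int_A N(a)^2\,da\le C(n,\beta)\operatorname{vol}(\operatorname{conv}Y-A+h\mathbb B).$$

*Proof.* Put $D(a):=\operatorname{conv}Y(a)-a+h\mathbb B$. This map has a closed graph, and $N(a)\le Ch^{-n}\operatorname{vol}D(a)$.

For $x\in Y(a)$ and $x'\in Y(a')$, adding the two defining inequalities gives $(a-a')^T(x-x')\le2\beta h^2$. This extends to the convex hulls. Hence all $w\in D(a)$ and $w'\in D(a')$ satisfy

$$(a-a')^T(w-w')\le2\beta h^2-\|a-a'\|^2+2h\|a-a'\|\le(2\beta+1)h^2. \tag{2}$$

Let $A(w):=\{a'\in A\mid w\in D(a')\}$. Fix $a\in A$ and an ellipsoid $w_0+E\subseteq D(a)$ from John's theorem, where $E=-E$. If $w\in w_0+\frac12E$, then $w+\frac12E\subseteq D(a)$. So (2) yields $A(w)\subseteq a+2(2\beta+1)h^2E^\circ$, where $E^\circ$ is the polar ellipsoid. Since $\operatorname{vol}E\cdot\operatorname{vol}E^\circ$ depends only on $n$, we obtain $\operatorname{vol}A(w)\le Ch^{2n}/\operatorname{vol}D(a)$ for these $w$. They fill a fixed fraction of $D(a)$, and therefore

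$$N(a)^2\le Ch^{-2n}(\operatorname{vol}D(a))^2\le C\int_{D(a)}\frac{dw}{\operatorname{vol}A(w)}.$$

Integrate over $a\in A$. By Tonelli's theorem, the double integral equals the volume of $\{w\mid\operatorname{vol}A(w)>0\}$. This set lies in $\operatorname{conv}Y-A+h\mathbb B$. □

## 3. The new branch-and-bound algorithm

### 3.1. A discarding test for cubes of reference points

On a box $B$ of level $k$ with midpoint $c$, the model $l_B(x):=f(c)+Df(c)(x-c)$ has componentwise error at most

$$\eta_k:=Lh_k^2/8.$$

It costs one evaluation and is stored for reuse. Let $v(B,z)$ be the minimum of $\max_j(l_{B,j}(x)-z_j)$ over $x\in B$, and let $x(B,z)$ be a minimizer.

We also subdivide the space of reference points. The *reference cubes* of level $0$ are finitely many closed lattice cubes of edge length $\eta_0$ which cover the ball of radius $m(\|D\zeta(0)\|+\sqrt mL)$ about $\zeta(0)$. This ball contains $\zeta(X^0)$ and the grids of subsection 3.2. A cube of level $k$ has $4^{m-1}$ children of edge length $\eta_{k+1}$.

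Each cube $W$ of level $k$, with midpoint $z_W$, has a *cluster* $\mathcal C(W)$ of boxes of level $k$. Let $\mathcal P$ consist of the children of the boxes in the cluster of the parent of $W$, with $\mathcal P:=\{X^0\}$ for $k=0$. The discarding test keeps

$$\mathcal C(W):=\Big\{B\in\mathcal P\ \Big|\ v(B,z_W)\le\min_{B'\in\mathcal P}v(B',z_W)+3\eta_k\Big\}. \tag{3}$$

In geometric statements we identify a cluster with the union of its boxes.

**Lemma 3.1.** *Let $W$ have level $k$ and let $z\in W$. Then $\mathcal C(W)$ contains every minimizer of $\varphi_z$, and $g_z(x(B,z_W))\le6\eta_k$ for all $B\in\mathcal C(W)$.*

*Proof.* By induction, $\mathcal P$ covers the minimizers for all reference points in $W$. Hence the minimum $v^*$ in (3) differs from $\varphi^*:=\min_M\varphi_{z_W}$ by at most $\eta_k$.

If $x\in B\in\mathcal P$ minimizes $\varphi_z$, then $g_{z_W}(x)\le\eta_k$ by (1). Thus $v(B,z_W)\le\varphi^*+2\eta_k\le v^*+3\eta_k$, and $B$ is kept. For $B\in\mathcal C(W)$ we have $\varphi_{z_W}(x(B,z_W))\le v^*+4\eta_k\le\varphi^*+5\eta_k$. Now (1) gives the second claim. □

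### 3.2. Reference points adapted to a cell

Choose $k_0$ such that $\rho:=h_{k_0}\in(\delta/50,\delta/25]$. The boxes of level $k_0$ are called *cells*. For $k\ge k_0$ put $s_k:=h_k^2/\rho^2$.

Let $Q$ be a cell with midpoint $c$, and let $F$ be a face of $X^0$ which meets $c+\rho\mathbb B$. We include $F=X^0$. Let $c_F$ be the projection of $c$ onto $F$, and let $\Pi_F$ be the orthogonal projector onto the directions parallel to $F$. Define

$$z_F:=\zeta(c)+D\zeta(c)(c_F-c),\qquad H_F:=\big[\rho D\zeta(c)\Pi_F,\ \sqrt mL\rho^2\,\mathrm{Id}\big],\qquad S_F:=(H_FH_F^T)^{1/2},$$

$$Z_k(Q):=\bigcup_F\Big\{z_F+S_Fw\ \Big|\ w\in\tfrac{s_k}{m}\mathbb Z^{m-1},\ \|w\|_\infty\le2\Big\}.$$

These grids increase with $k$, and $|Z_k(Q)|\le C(n,m)s_k^{1-m}$.

**Lemma 3.2.** *For $x\in F\cap(c+\rho\mathbb B)$ and $k\ge k_0$ there are $z\in Z_k(Q)$ and a vector $v$ parallel to $F$ with*

$$\|v\|\le s_k\rho,\qquad\|z-\zeta(x)-D\zeta(x)v\|\le3\sqrt mLs_k\rho^2.$$

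*In particular, the distance from $\zeta(x)$ to $Z_k(Q)$ tends to zero.*

*Proof.* The matrices $H_F$ and $S_F$ map their unit balls onto the same ellipsoid. By Taylor's theorem, $\zeta(x)=z_F+D\zeta(c)\Pi_F(x-c)+R$ with $\|R\|\le\sqrt mL\rho^2$. Thus $\zeta(x)=z_F+S_Fw$ with $\|w\|\le2$.

Rounding $w$ gives $z\in Z_k(Q)$ with $z-\zeta(x)\in s_kH_F\mathbb B$. This means $z-\zeta(x)=D\zeta(c)v+R'$ with $v$ as stated and $\|R'\|\le\sqrt mLs_k\rho^2$. Finally, $\|D\zeta(c)-D\zeta(x)\|\le2\sqrt mL\rho$. □

A cube of level $k\ge k_0$ is *retired* if its cluster has diameter at most $10\rho$. All other cubes are *active*. In the first phase of the algorithm only the children of active cubes are generated.

A cell $Q$ with midpoint $c$ is *served at level $k$* if some $z\in Z_k(Q)$ lies in a retired cube of level at most $k$ whose cluster meets $c+4\rho\mathbb B$. Let $k(Q)\le\infty$ be the first such level. If it is finite, fix such a point $z_Q$ and such a cube $W_Q$. Then

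$$\mathcal C(W_Q)\subseteq c+14\rho\mathbb B. \tag{4}$$

**Lemma 3.3.** *If $z\in Z_k(Q)$ and $g_z(y)>6\eta_k$ for all $y\in M$ with $\|y-c\|\ge4\rho$, then $Q$ is served at level $k$.*

*Proof.* Follow a chain of cubes containing $z$. If it reaches level $k$, the cluster there lies in $c+5\rho\mathbb B$ by Lemma 3.1. So the chain ends in a retired cube of level at most $k$. Its cluster contains a minimizer of $\varphi_z$, and this point lies in $c+4\rho\mathbb B$. □

### 3.3. The complete algorithm

The *items* at level $k\ge k_0$ are the clusters of the cubes retired so far and the individual boxes in the clusters of the active cubes of level $k$. They have diameter at most $10\rho$. By Lemma 3.1, they cover $X_E$, and each contains a point with $u\le6\eta_k$.

Let $k_\varepsilon$ be the first level with $6\eta_k<\varepsilon$, and put $N_\varepsilon:=2^{nk_\varepsilon}$. Then $N_\varepsilon\le\max\{1,3L/\varepsilon\}^{n/2}$.

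> **Algorithm 1.** INPUT: $f$, $L$, $\varepsilon$, $\delta$. OUTPUT: $\mathcal A$.
>
> 1. *First phase.* For $k=0,1,\dots$, compute the clusters of the generated cubes of level $k$. Stop at the first $k\ge k_0$ at which every item has a box in a served cell.
> 2. *Selection.* For each item, select a cell $Q$ with the smallest $k(Q)$ among the cells which contain one of its boxes.
> 3. *Second phase.* For each selected cell $Q$, start at $W_Q$ and compute the clusters along one chain of cubes containing $z_Q$, until the level is at least $k_\varepsilon$. For the last cube $W$ and one $B\in\mathcal C(W)$, add $x(B,z_W)$ to $\mathcal A$.
>
> *Safeguard.* If these steps request more than $N_\varepsilon$ evaluations, abandon them. Evaluate all boxes of level $k_\varepsilon$ and cut them into boxes of diameter at most $\delta$, which inherit their models. With these as $\mathcal P$, apply (3) to every cube $W$ of level $k_\varepsilon$, and return $x(B,z_W)$ for all boxes $B$ that are kept.

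Choices are made according to fixed orderings. Apart from the safeguard, the first two steps do not involve $\varepsilon$.

## 4. Convergence results

### 4.1. Termination and correctness

**Lemma 4.1.** *If at some level no cube is active, then the first phase stops without further evaluations.*

*Proof.* There are then finitely many retired cubes and finitely many items. For an item, take a weakly efficient point $x$ in one of its boxes, and let $Q$ be the cell containing that box. By Lemma 3.2 with $F=X^0$, the grids $Z_k(Q)$ approach $\zeta(x)$. So some grid point eventually lies in a retired cube which contains $\zeta(x)$. The cluster of this cube contains $x$ by Lemma 3.1. Hence $Q$ is served.

The algorithm needs the grids only for cells which contain a box of an item, and these cells have already been evaluated. □

**Theorem 4.2.** *Algorithm 1 terminates after at most $2\max\{1,3L/\varepsilon\}^{n/2}$ evaluations and returns an $(\varepsilon,\delta)$-efficient set of* (P).

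*Proof.* Whenever the first phase continues from a level with an active cube, it requests a new evaluation. Termination and the bound thus follow from Lemma 4.1 and the safeguard.

The proof of Lemma 3.1 also applies within the safeguard. Hence every returned point satisfies $u\le6\eta_{k_\varepsilon}<\varepsilon$.

Let $x\in X_E$. In the safeguard, a box containing $x$ is kept for any cube containing $\zeta(x)$, and this box has diameter at most $\delta$. Otherwise $x$ lies in an item, and hence within $11\rho$ of the midpoint of the cell selected for that item. By (4), the point returned for this cell is within $25\rho\le\delta$ of $x$. □

### 4.2. Number of evaluations

Fix $\sigma>0$, let $\theta=(a,t)$ be uniformly distributed on $\Theta:=[-\sigma,\sigma]^{n+1}$, and apply the algorithm to

$$f^\theta(x):=f(x)+(a^Tx+t\|x\|^2)\,e.$$

We assume that $L$ bounds the Hessians of $f^\theta$ for all $\theta\in\Theta$. The map $\zeta$, the reference cubes, and the grids $Z_k(Q)$ do not depend on $\theta$. In this subsection, constants depend only on $n,m,L,\sigma$, and a bound for $\|Df\|$ on $X^0$.

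In the lemmas we let the first phase run through all levels. Its decisions compare continuous functions of $\theta$, so the associated events are measurable.

Given a midpoint $c$, we use the volume-preserving coordinates $(b,t)$ with $b:=a+2tc$. Up to a constant, the perturbation is then $b^Tx+t\|x-c\|^2$. For fixed $b$ we indicate the parameter by a superscript $t$, and we have

$$f^{t'}(y)-f^{t'}(x)=f^t(y)-f^t(x)+(t'-t)\big(\|y-c\|^2-\|x-c\|^2\big)e. \tag{5}$$

Thus increasing $t$ favors points near $c$. Varying one parameter to break ties is the idea behind the winner gap estimates of [2].

We begin with an approximate multiplier rule. Let $\Lambda$ be the unit simplex in $\mathbb R^m$.

**Lemma 4.3.** *For a problem* (P) *with Hessian bound $L$, let $g_z(x)\le\gamma$, and put $\pi_j:=\varphi_z(x)-f_j(x)+z_j\ge0$. Then there is $\lambda\in\Lambda$ such that, with $G:=\sum_j\lambda_j\nabla f_j(x)$,*

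$$\sum_j\lambda_j\pi_j\le\gamma,\qquad \tau|G_i|\le\gamma+\tfrac L2\tau^2\quad\text{for all } i \text{ and } 0\le\tau\le d_i(x).$$

*In particular, if $\gamma=0$, then $G_i=0$ whenever $d_i(x)>0$.*

*Proof.* For all $w\in X^0$,

$$-\gamma\le\varphi_z(w)-\varphi_z(x)\le\max_{\lambda\in\Lambda}\sum_j\lambda_j\big(\nabla f_j(x)^T(w-x)-\pi_j\big)+\tfrac L2\|w-x\|^2.$$

By the minimax theorem, one $\lambda$ gives a value of at least $-\gamma$ for all $w$. Take $w=x$, and then move $x_i$ by $\pm\tau$. □

Let $B$ have level $k$ and midpoint $c$, and write $h=h_k$. Call $I\subseteq\{1,\dots,n\}$ *admissible* for $B$ if $d_i(c)\le14h$ for all $i\in I$. With a sufficiently large constant $C_0$, define

$$K(B,I):=\Big\{b\in[-C_0,C_0]^n\ \Big|\ \exists\lambda\in\Lambda\ \forall i\notin I:\ \big|b_i+\textstyle\sum_j\lambda_j\partial_if_j(c)\big|\le C_0h\Big\},$$

$$\omega(c,I):=1+\sum_{i\notin I}\frac{\rho}{(\rho+d_i(c))^2}.$$

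Covering $\Lambda$ by $Ch^{1-m}$ balls of radius $h$ gives

$$\operatorname{vol}K(B,I)\le Ch^{1-m}h^{n-|I|}. \tag{6}$$

Summing over all admissible pairs of level $k$, we also have

$$\sum_{(B,I)}h^{n-|I|}\le C,\qquad\text{and}\qquad\sum_{(B,I)}h^{n-|I|}\,\omega(c,I)\le C\quad\text{if }k\ge k_0. \tag{7}$$

Indeed, each coordinate in $I$ has boundedly many possible positions, each other coordinate has $1/h$ positions, and $h\sum_{j\ge0}\rho\,(\rho+jh/\sqrt n)^{-2}\le C$ for $h\le\rho$.

The next lemma shows that the advantage gained in (5) survives a change of the reference point. We shift both competing points, so that the first-order terms cancel. The weight $\omega$ accounts for shifts that leave $X^0$.

**Lemma 4.4.** *Fix $c\in X^0$, $b$, $I$, and $t\le t'$, where $(b,t')$ corresponds to a point of $\Theta$. Let $x\in X^0$ with $\|x-c\|\le\rho$. Let $\|v\|\le\nu\le\rho$ and $|v_i|\le C_1\nu\rho$ for $i\in I$. Put $\tilde z:=\zeta(x)+D\zeta(x)v$. Then every $y\in X^0$ with $r:=\|y-c\|\ge4\rho$ satisfies*

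$$g^{t'}_{\tilde z}(y)\ge r^2\Big(\frac{t'-t}2-C\,\frac\nu\rho\,\omega(c,I)\Big)-u^t(x),$$

*where $C$ also depends on $C_1$.*

*Proof.* Put $E:=r^2\nu\,\omega(c,I)/\rho$. Let $x'$ and $y'$ be the projections of $x+v$ and $y-v$ onto $X^0$.

Each projection changes coordinate $i$ by at most $|v_i|$. For $i\in I$ this is $O(E)$. For $i\notin I$ a change occurs only if $\rho+d_i(c)\le2r$, and then $\nu\le4E$. Since also $\nu r\le E$, Taylor's theorem gives, with $q:=f^{t'}(x)+Df^{t'}(x)v$,

$$f^{t'}(x')=q+O(E),\qquad f^{t'}(y)-q=f^{t'}(y')-f^{t'}(x)+O(E).$$

Because $\tilde z_j=q_j-q_m$, it follows that

$$g^{t'}_{\tilde z}(y)\ge\varphi^{t'}_{\tilde z}(y)-\varphi^{t'}_{\tilde z}(x')\ge\max_j\big(f_j^{t'}(y')-f_j^{t'}(x)\big)-CE.$$

We have $\|y'-c\|\ge3r/4$ and $\|x-c\|\le r/4$. By (5), the maximum is therefore at least $(t'-t)r^2/2-u^t(x)$. □

We can now count the boxes in the first phase.

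**Lemma 4.5.** *The expected number of distinct boxes in the clusters of the active cubes of level $k$ is at most $Ch_k^{1-m}$. For $k\ge k_0$ it is at most $Ch_k^{2-m}/\rho$.*

*Proof.* Let $B$ be such a box, with midpoint $c$ and cube $W$, and put $h:=h_k$. Let $I$ be the set of coordinates in which $B$ touches the boundary of $X^0$. Apply Lemma 4.3 to $f^\theta$, $z=z_W$, $x=x(B,z)$, and $\gamma=6\eta_k$. We obtain

$$|G_i|\le Ch\quad(i\notin I),\qquad |G_i|\,d_i(x)\le Ch^2\quad(i\in I).$$

Since $G=b+\sum_j\lambda_j\nabla f_j(c)+O(h)$, this implies $b\in K(B,I)$. The first claim follows from (6) and (7).

Now let $k\ge k_0$. As $W$ is active, its cluster contains a point farther than $5\rho$ from $c$. By Lemma 3.1 there is $y$ with

$$g_z(x)\le6\eta_k,\qquad g_z(y)\le6\eta_k,\qquad\|y-c\|\ge4\rho. \tag{8}$$

We distinguish two cases.

*Case 1: $\lambda_j<h/\rho$ for some $j$, or $|G_i|<h/\rho$ for some $i\in I$.* The first condition confines $\lambda$ to $Ch^{1-m}h/\rho$ balls of radius $h$. The second confines $b_i$, for each ball in the covering of $\Lambda$, to an interval of length $Ch/\rho$. So $b$ lies in a set of volume at most $Ch^{1-m}h^{n-|I|}h/\rho$.

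*Case 2: otherwise.* Then $\pi_j\le Ch\rho$ for all $j$. Since $z_j-\zeta_j(x)=\pi_j-\pi_m$, there is a constant $C_1$ with

$$\|z-\zeta(x)\|_\infty\le C_1h\rho,\qquad d_i(x)\le C_1h\rho\quad(i\in I). \tag{9}$$

Fix $b$. Suppose that (8) and (9) hold at $t$ for $(z,x,y)$ and at $t'>t$ for $(z',x',y')$, where $x,x'\in B$. Apply Lemma 4.4 to $x$, $v=x'-x$, $\nu=h$, and the point $y'$. Here $\tilde z=\zeta(x')+O(h^2)=z'+O(h\rho)$, so $g^{t'}_{\tilde z}(y')\le Ch\rho$. As $u^t(x)\le6\eta_k$, we conclude that $t'-t\le C\omega(c,I)h/\rho$.

By (6) and Fubini's theorem, the two cases together have probability at most $Ch^{1-m}h^{n-|I|}\omega(c,I)h/\rho$. Summation with (7) completes the proof. □

Call a cell *unresolved at level $k$* if it is not served at level $k$ but contains a point with $u\le6\eta_k$. If no cell is unresolved at level $k$, the stopping test of the first phase is satisfied.

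**Lemma 4.6.** *For $k\ge k_0$, the expected number of cells unresolved at level $k$ is at most $C\rho^{1-m}s_k$.*

*Proof.* Fix a cell $Q$ with midpoint $c$, and fix $b$. Let $J$ be the set of $t$ for which $\theta\in\Theta$ and $Q$ is unresolved. Suppose $J\ne\emptyset$ and put $t_0:=\inf J$. By compactness there is $x\in Q$ with $u^{t_0}(x)\le6\eta_k=\frac34Ls_k\rho^2$.

Let $t_1:=t_0+2Ls_k$. By (5), every $y$ with $\|y-c\|\ge\rho$ satisfies $\max_j(f_j^{t_1}(y)-f_j^{t_1}(x))>0$. Hence a minimizer $x^*$ of $\varphi^{t_1}_{\zeta(x)}$ lies in $c+\rho\mathbb B$, and $u^{t_1}(x^*)=0$.

Let $F$ be the smallest face containing $x^*$, and let $I:=\{i\mid d_i(x^*)=0\}$. This set is admissible for $Q$. The last statement of Lemma 4.3 does not depend on the size of the Hessian bound. Together with $|t_1|\le\sigma+2L$, it gives $b\in K(Q,I)$.

Choose $z\in Z_k(Q)$ and $v$ for $x^*$ and $F$ by Lemma 3.2. Let $t'\in J$ with $t'\ge t_1$. By Lemma 4.4 with $\nu=s_k\rho$, and by (1),

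$$g^{t'}_z(y)\ge\|y-c\|^2\Big(\frac{t'-t_1}2-Cs_k\,\omega(c,I)\Big)\qquad\text{whenever }\|y-c\|\ge4\rho.$$

As $Q$ is not served, Lemma 3.3 forces $t'-t_1\le Cs_k\omega(c,I)$, with a larger constant. Thus $J$ has measure at most $Cs_k\omega(c,I)$.

Consequently $Q$ is unresolved with probability at most $Cs_k\sum_I\omega(c,I)\operatorname{vol}K(Q,I)$, where $I$ runs over the admissible sets. Now apply (6) and (7) at level $k_0$. □

**Theorem 4.7.** *Let $M=X^0$, let $L$ bound the Hessians of all $f^\theta$ with $\theta\in\Theta$, and let $p\in(0,\frac12]$. For every $\theta\in\Theta$, Algorithm 1 returns an $(\varepsilon,\delta)$-efficient set for $f^\theta$. With probability at least $1-p$, its number $T$ of evaluations satisfies*

$$T\le C\log\Big(2+\frac{\delta^2}{\varepsilon}\Big)\cdot\begin{cases}\dfrac1{p\delta}\,\log\dfrac1{p\delta}&\text{if }m=2,\\[2ex] p^{-m/2}\,\delta^{-m(m-1)/2}&\text{if }m\ge3.\end{cases}$$

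*The constant $C$ depends only on $n,m,L,\sigma$, and a bound for $\|Df\|$ on $X^0$.*

*Proof.* Correctness is Theorem 4.2. Let $T'$ be the number of evaluations without the safeguard. Then $T\le2T'$, and $T'-1$ is at most $2^n$ times the number of boxes that are subdivided. Put

$$\tau_k:=h_k^{2-m}/\rho=\rho^{1-m}s_k^{(2-m)/2}.$$

*Step 1: second moments.* For a cell $Q$ with midpoint $c$, let $Y_Q:=X^0\cap(c+14\rho\mathbb B)$. Let $A_Q$ be the compact set of $\theta\in\Theta$ for which $Y_Q$ contains a weakly efficient point, and let $A_Q(t)$ be its section at $t$. By Lemma 4.3, the set $A_Q(t)+2tc+15\rho\mathbb B$ is covered by the sets $K(Q,I)$ with admissible $I$. Hence (6) and (7) give

$$\sum_Q\operatorname{vol}\big(A_Q(t)+15\rho\mathbb B\big)\le C\rho^{1-m}. \tag{10}$$

For $i\ge k_0$, let $N_i(Q,z)$ be the number of boxes of level $i$ which contain a point of $Y_Q$ with $g_z^\theta\le6\eta_i$. For each $t$, apply Lemma 2.2 with $Y=Y_Q$, $\psi=\varphi_z+t\|\cdot\|^2$, $\beta=3L/4$, and $A=A_Q(t)$. Together with (10) this yields

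$$\sum_Q\sum_{z\in Z_k(Q)}\mathbb E\big[N_i(Q,z)^2\,\mathbf 1_{A_Q}\big]\le C\rho^{1-m}s_k^{1-m}. \tag{11}$$

*Step 2: the selected cells.* Let $\mathcal S_k$ be the set of selected cells with $k(Q)=k$. It is empty if the first phase never stops. By (4) and Lemma 3.1, $Q\in\mathcal S_k$ implies $\theta\in A_Q$. We claim that

$$\mathbb E|\mathcal S_k|\le C\rho^{1-m}s_k. \tag{12}$$

For $k=k_0$ this follows from (10). Let $k>k_0$ and $Q\in\mathcal S_k$. The first phase stopped at a level of at least $k$. So the item for which $Q$ was selected has a box containing a point with $u\le6\eta_{k-1}$. The cell $Q^*$ containing this box satisfies $k(Q^*)\ge k$ by the selection rule. Thus $Q^*$ is unresolved at level $k-1$. The midpoints of $Q$ and $Q^*$ are at most $11\rho$ apart, so each $Q^*$ arises from boundedly many $Q$. Lemma 4.6 proves (12).

*Step 3: the second phase.* The chain for $Q$ has at most $N_i(Q,z_Q)$ boxes in its cluster of level $i$. By the Cauchy–Schwarz inequality, (11), and (12),

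$$\mathbb E\sum_{Q\in\mathcal S_k}N_i(Q,z_Q)\le C\big(\rho^{1-m}s_k\big)^{1/2}\big(\rho^{1-m}s_k^{1-m}\big)^{1/2}=C\tau_k.$$

Boxes are subdivided only at the levels $k_0\le i<k_\varepsilon$. There are at most $C\ell$ such levels, where $\ell=\log(2+\delta^2/\varepsilon)$.

*Step 4: conclusion.* Let $k_1\ge k_0$ be the first level at which the bound of Lemma 4.6 is at most $p/2$. Then $s_{k_1}\ge p\rho^{m-1}/C$. On an event $\mathcal G$ of probability at least $1-p/2$, no cell is unresolved at level $k_1$, so the first phase has stopped by then. Lemma 4.5 and Step 3 give

$$\mathbb E[T'\mathbf 1_{\mathcal G}]\le C\ell\sum_{k=k_0}^{k_1}\tau_k,$$

where the levels below $k_0$ contribute $O(\tau_{k_0})$.

For $m=2$ the sum is $O(\rho^{-1}\log(1/(p\rho)))$. For $m\ge3$ it is geometric, and it is at most

$$C\rho^{1-m}(p\rho^{m-1})^{(2-m)/2}=Cp^{1-m/2}\rho^{-m(m-1)/2}.$$

Markov's inequality, with failure probability $p/2$, finishes the proof. □

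### 4.3. Lower bounds

In this subsection an *algorithm* is a deterministic method which learns about $f$ only through evaluations and is correct for all problems with Hessian bound $L$. As usual [1, 16], we modify $f$ where it has not been evaluated, which leaves the output unchanged.

An *$\varepsilon$-enclosure* is a superset of the nondominated set which contains no two points $y,y'$ with $y<y'-\varepsilon e$. The tube of [17, Theorem 4.8] and the enclosures of width at most $\varepsilon$ in [7] are examples.

Let $\chi(s):=\max\{0,1-s^2\}^3$. Then $|\chi'|\le2$ and $|\chi''|\le6$, and the Hessian of $y\mapsto\chi(\|y\|/r)$ has norm at most $6/r^2$.

**Lemma 4.8.** *Let the Hessians of $f$ be bounded by some $L_0\in(0,L)$, and put $R:=\max\{1,16L_0/(L-L_0)\}$.*

(i) *Let $n\ge m$. Suppose that $X_E$ contains $P$ points with mutual distances above $4\delta$ and with distance at least $2\delta$ from the boundary. Then every algorithm for $(\varepsilon,\delta)$-efficient sets evaluates $f$ at least $P\lfloor\ln(L_0\delta^2/(2\varepsilon))/(4R)\rfloor$ times.*

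(ii) *Every algorithm for $\varepsilon$-enclosures evaluates $f$ within distance $\sqrt{12\varepsilon/(L-L_0)}$ of each efficient point.*

*Proof.* (i) The output contains $P$ points whose $\delta$-balls are disjoint and lie in $X^0$. Let $x$ be one of them. Since $n\ge m$, the matrix $Df(x)$ has a nontrivial kernel or is invertible. So there is a unit vector $v$ with $Df(x)v\le0$.

Let $h:=\delta\exp(-(2i-1)R)$ for an integer $i\ge1$. Writing $r=\|y-x\|$, define

$$\xi(y):=\chi\big(\ln(r/h)/R\big),\qquad q(y):=f(x)+Df(x)(y-x)-\tfrac{L_0}2r^2e-f(y),$$

with $\xi(x):=0$, and put $\tilde f:=f+\xi q$. We have

$$|q_j|\le L_0r^2,\qquad\|\nabla q_j\|\le2L_0r,\qquad\|\nabla\xi\|\le\frac2{Rr},\qquad\|\nabla^2\xi\|\le\frac8{Rr^2}.$$

Hence $\nabla^2\tilde f_j$ differs from $(1-\xi)\nabla^2f_j-\xi L_0\mathrm{Id}$ by at most $16L_0/R$, and its norm is at most $L$.

Moreover, $\tilde f(x+hv)\le\tilde f(x)-\frac12L_0h^2e$. If $\frac12L_0h^2>\varepsilon$, then $x$ is not $\varepsilon$-efficient for $\tilde f$, so the open annulus $\{\xi>0\}$ must contain an evaluation. These annuli are disjoint for different $i$ and lie in $x+\delta\mathbb B$. Counting them gives the claim.

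(ii) Let $r$ be the stated distance, and suppose that there is no evaluation within $r$ of $x\in X_E$. The function $f(y)-2\varepsilon\chi(\|y-x\|/r)e$ has Hessian bound $L$ and a nondominated point below $f(x)-2\varepsilon e$. The common output must contain both this point and $f(x)$, which is impossible. □

**Theorem 4.9.** *Let $n=m$. There are $L,\sigma,c>0$, depending only on $m$, such that the following holds for all sufficiently small $\delta$.*

(i) *There is $f$ such that, for all $\theta\in\Theta$ and $\varepsilon\le c\delta^2$, every algorithm needs at least $c\,\delta^{1-m}\log(2+\delta^2/\varepsilon)$ evaluations of $f^\theta$ for an $(\varepsilon,\delta)$-efficient set, and at least $c\,\varepsilon^{-(m-1)/2}$ for an $\varepsilon$-enclosure.*

(ii) *There is $f$, depending on $\delta$, such that, for all $\theta\in\Theta$ and $\varepsilon\le c\delta^{m+1}$, every algorithm needs at least $c\,\delta^{-(m-1)^2/2}$ evaluations of $f^\theta$ for an $(\varepsilon,\delta)$-efficient set.*

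*In both cases the Hessians of $f^\theta$ are bounded by $L/2$, and $\|Df\|$ is bounded in terms of $m$.*

*Proof.* Write $x=(w,\tau)\in\mathbb R^{m-1}\times\mathbb R$ and take $\sigma:=1/(4\sqrt n)$. We use

$$f(w,\tau):=\mu\Big(w_1,\dots,w_{m-1},-\sum_iw_i\Big)^T+\Psi(w,\tau)\,e,$$

where the first two derivatives of $\Psi$ will be bounded in terms of $m$. This determines $L$. Let $\Psi^\theta:=\Psi+a^Tx+t\|x\|^2$.

A change $\Delta w$ increases some component of the first summand by at least $\mu\|\Delta w\|_\infty/(m-1)$. For large $\mu$ this exceeds the resulting change of $\Psi^\theta$. Therefore

$$u(w,\tau)=\Psi^\theta(w,\tau)-\min_{\tau'}\Psi^\theta(w,\tau'), \tag{13}$$

and the points with $u=0$ are efficient. Put $\alpha:=1+t\in[\frac12,\frac32]$ and $\tau_0:=-a_n/(2\alpha)$. Then $|\tau_0|\le\sigma$, which keeps $\tau_0$ away from the bounds of $\tau$.

(i) For $\Psi=\tau^2$, the efficient set is the slice $\{\tau=\tau_0\}$. Both claims follow from Lemma 4.8.

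(ii) Place $P\asymp\delta^{1-m}$ cubes of edge length $5\delta$ in the domain of $w$, at mutual distances of at least $\delta$. Choose a smooth function $\nu(w)$ which equals $i/P$ on the $i$th cube and has first and second derivatives of orders $\delta^{-1}$ and $\delta^{-2}$. With $D:=16\delta$, let

$$\Psi(w,\tau):=\tau^2+D^2\cos\big(2\pi(\tau/D-\nu(w))\big).$$

Given $\theta$, choose a cube on which $\nu\equiv\tau_0/D+\Delta$ modulo $1$ with $\Delta\in[1/P,2/P]$. On it, substitute $\tau=\tau_0+D(\xi+\Delta)$. Up to a function of $w$, we obtain $\Psi^\theta=D^2\Gamma(\xi)$, where

$$\Gamma(\xi):=\alpha(\xi+\Delta)^2+\cos2\pi\xi.$$

The even function $\alpha\xi^2+\cos2\pi\xi$ has a minimizer $\xi^*\in[\frac14,\frac12]$, and the minimizers of $\Gamma$ lie in $[-1,1]$. Hence

$$\Gamma(\xi^*)-\min\Gamma\le5\Delta,\qquad\Gamma(\xi)-\Gamma(-\xi)=4\alpha\Delta\xi\ge\Delta/4\quad\text{for }\xi\ge\tfrac18.$$

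Let $x^*$ be any point with $\xi=\xi^*$ and with $w$ in the concentric cube of edge length $\delta$. By (13), $u(x^*)\le5D^2\Delta$. For small $c$ we have $\varepsilon<D^2\Delta/4$. So no point within $2\delta$ of $x^*$ is $\varepsilon$-efficient, and none is returned.

Put $r:=D\sqrt{72\Delta/L}$, which is below $\delta$ for small $\delta$. Subtract $6D^2\Delta\,\chi(\|y-x^*\|/r)e$ from $f^\theta(y)$. The new problem has Hessian bound $L$ and an efficient point which is at least as good as $x^*$. Since $u(x^*)<6D^2\Delta$ before the change, this point lies within $r$ of $x^*$. The output would miss it.

Thus there is an evaluation within $r$ of every such $x^*$. This requires at least of the order of $(\delta/r)^{m-1}\asymp\delta^{-(m-1)^2/2}$ evaluations. □

For $\varepsilon=c\delta^{m+1}$, the logarithm in Theorem 4.7 is $O(\log(1/\delta))$. Part (ii) therefore rules out any exponent below $(m-1)^2/2$ in that theorem.

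## 5. Handling of constraints

Now let $M\subseteq X^0$ be nonempty, compact, and given by convex constraints. We drop boxes which miss $M$ and define $v(B,z)$ by minimizing over $B\cap M$. The results of section 3 and subsection 4.1 hold with the same proofs. The estimates of subsection 4.2 use the faces of the box, and we do not claim them here. The logarithmic dependence on $\varepsilon$ persists, however.

**Theorem 5.1.** *Let $L$ bound the Hessians of all $f^\theta$ with $\theta\in\Theta$. For almost every $\theta\in\Theta$ and every $\delta$, Algorithm 1 applied to $f^\theta$ on $M$ uses at most $C\log(1/\varepsilon)$ evaluations. Here $C$ depends on the problem, $\theta$, and $\delta$, but not on $\varepsilon$.*

*Proof.* There are only countably many values of $k_0$, so we may fix one. Fix also a cell $Q$ with midpoint $c$ and a vector $b$. Suppose that $x\in Q$ is weakly efficient at $t$, and let $t'>t$. By (1) and (5),

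$$g^{t'}_{\zeta(x)}(y)\ge\tfrac34(t'-t)\rho^2\qquad\text{whenever }\|y-c\|\ge\rho.$$

By Lemmas 3.2 and 3.3, $Q$ is then served at some level for $t'$. So there is at most one $t$ for which $Q$ contains a weakly efficient point and is never served.

By Fubini's theorem, for almost every $\theta$ all cells containing weakly efficient points are eventually served. On the feasible parts of the other cells, $u$ is bounded away from zero. Hence the first phase stops, at a level which does not depend on $\varepsilon$.

Next fix $z$ and $t$. The function $V(a):=\min_M\varphi_z^\theta$ is concave and $\frac12$-Lipschitz. By Alexandrov's theorem [9], it has a second-order expansion at almost every $a$. At such a point, with $\bar x:=\nabla V(a)$, there is $K\ge1$ such that

$$V(a+w)\ge V(a)+\bar x^Tw-K\|w\|^2\qquad\text{for }\|w\|\le1.$$

For $y\in M$ we have $\varphi^\theta_z(y)\ge V(a+w)-w^Ty$. The choice $w=(\bar x-y)/(2K)$ yields $g_z^\theta(y)\ge\|y-\bar x\|^2/(4K)$.

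The grids contain only countably many points. So, for almost every $\theta$, such an inequality holds at each of them. By Lemma 3.1, each chain of the second phase then has boundedly many boxes per level. The safeguard at most doubles the count. □

## 6. A test instance

A perturbation is unnecessary if the scalarizations have uniform quadratic growth.

**Proposition 6.1.** *Suppose that, for some $\kappa>0$, every $\varphi_z$ has a minimizer $x_z$ with $g_z(y)\ge\kappa\|y-x_z\|^2$ on $M$. Suppose also that $X_E$ can be covered by $O(h^{-d})$ balls of radius $h\le1$, where $d>0$. Then Algorithm 1 uses $O(\delta^{-d}\log(2+\delta^2/\varepsilon))$ evaluations.*

*Proof.* Each $x_z$ is efficient, because it is the unique minimizer. By Lemma 3.1, a cluster of level $k$ lies within $O(h_k)$ of such a point. So the clusters of level $k$ contain $O(h_k^{-d})$ distinct boxes, and no cube is active beyond level $k_0+O(1)$. By Lemma 4.1, the first phase costs $O(\delta^{-d})$.

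The selected cells lie within $O(\delta)$ of $X_E$, so there are $O(\delta^{-d})$ of them. Each chain has $O(1)$ boxes per level. □

**Test instance 6.2** (see [11] and [17, Test instance 6.1]). Let $n\ge2$ and $\bar p:=(1,\dots,1)^T/\sqrt n$. On $[-2,2]^n$ consider

$$f_j=1-\exp(-q_j),\qquad q_1(x)=\|x-\bar p\|^2,\qquad q_2(x)=\|x+\bar p\|^2.$$

The efficient set is the segment from $-\bar p$ to $\bar p$. If $x$ minimizes $\varphi_z$, the multiplier rule shows that it minimizes a convex combination of the $q_j$ with active indices $j$. Hence, for every $y$, some active $j$ satisfies $q_j(y)-q_j(x)\ge\|y-x\|^2$. As $\exp(-q_j)$ is bounded away from zero on the box, Proposition 6.1 applies with $d=1$.

Algorithm 1 therefore uses $O(\delta^{-1}\log(2+\delta^2/\varepsilon))$ evaluations. By Lemma 4.8(i), this order is optimal for small $\delta$ and small $\varepsilon/\delta^2$, provided that $L$ exceeds the exact Hessian bound.

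For comparison, [17, Theorem 4.8] implies that, for small $\varepsilon$, the list of upper bounds in that paper contains a point $q\le y+\frac\varepsilon2e$ for each nondominated $y$. On a compact inner arc of the nondominated set, the slope is bounded away from $0$ and $-\infty$. So one $q$ accounts only for an arc of length $O(\varepsilon)$. Each examined box adds at most two points to the list. Hence that algorithm examines $\Omega(1/\varepsilon)$ boxes.

## 7. Conclusions

An $(\varepsilon,\delta)$-efficient set can be much cheaper than an approximation of the whole nondominated set with accuracy $\varepsilon$. Given a Hessian bound, Algorithm 1 retains the guarantee of [17]. After a common random quadratic perturbation, its number of evaluations is almost surely logarithmic in $1/\varepsilon$ for fixed $\delta$. For perturbed biobjective problems on a box, the bound of Theorem 4.7 cannot be improved by more than a factor $\log(1/\delta)$ when $\varepsilon$ is small.

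For $m\ge3$ we have not determined the exact exponent of $1/\delta$, which lies between $(m-1)^2/2$ and $m(m-1)/2$. An explicit exponent under general convex constraints is also open. The constants grow quickly with $n$, and the first phase solves many subproblems per evaluation. We have not tested the method numerically.
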